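# Exponential Worst-Case Complexity of a Hestenes-Stiefel-Type Algorithm for Interval-Valued Multiobjective Optimization Problems with Crossing Strongly Convex Branches

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pandey, Upadhyay, Poddar and Stancu-Minasian proposed a Hestenes-Stiefel-type algorithm with an Armijo-like line search for interval-valued multiobjective optimization problems (IVMOPs, in short). In their test problems, the endpoints of each objective are the minimum and maximum of two functions, which we call branches. We study the iteration complexity of the algorithm when the branches are $\mu$-strongly convex, have $L$-Lipschitz gradients and may cross. For every Armijo parameter, we construct problems with $n$ variables, $2n+1$ objectives and $\kappa=L/\mu=O(n)$ on which the criticality measure does not fall below its initial value for at least $1.618^{n-1}$ iterations. For each fixed $\rho\in(1,2)$, a variant with $m$ objectives and $\kappa=O(m^2)$ requires $\Omega(\rho^m)$ iterations. Both bounds hold for every conjugate parameter that satisfies the algorithm's descent safeguard. For Armijo parameter at most $1/2$ and $\mu\le1\le L$, we prove that the growth $e^{\Theta(\kappa)}$ and the base $2$ are exact for the original algorithm. In the same setting, one additional line search test restores a bound that is linear in $\kappa$ up to a logarithm.

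**Keywords:** Hestenes-Stiefel method; interval-valued optimization; multiobjective optimization; Armijo rule; worst-case complexity

**MSC:** 90C29; 90C60; 65G40; 65K05

## 1. Introduction

Descent methods for multiobjective optimization problems (MOPs, in short) decrease all objectives at every iteration. The basic example is the steepest descent method of Fliege and Svaiter [2]. On smooth strongly convex MOPs, this method and its proximal variant converge linearly, at a rate governed by the condition number $\kappa$ (see [3,4]). Chen et al. [5] showed that imbalance among the objectives can force short Armijo steps. Sampaio [6] obtained the lower bound $\Omega(\sqrt\kappa\log(1/\epsilon))$ for first-order span methods by lifting scalar examples.

When objective values are known only up to intervals, they are usually compared endpoint by endpoint (see [7]). The generalized Hukuhara (gH, in short) calculus [8,9] provides derivatives for the resulting interval-valued multiobjective optimization problems (IVMOPs, in short). It applies, in particular, to objectives
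$$[f\vee g]:=[\min\{f,g\},\max\{f,g\}],$$
where the smooth *branches* $f$ and $g$ may cross.

The conjugate gradient method of Hestenes and Stiefel [10] was extended to MOPs by Lucambio Pérez and Prudente [11]. Pandey et al. [1] proposed a Hestenes-Stiefel-type (HS-type, in short) algorithm for IVMOPs, whose Armijo-like rule compares a gH-difference with a gH-derivative. Their convergence theorem asserts that accumulation points are critical. Mondal et al. [12,13] later proved global convergence of several conjugate gradient methods for IVMOPs, using a different subproblem and Wolfe line searches.

All test objectives in [1] have the form $[f\vee g]$, and several have two strongly convex quadratic branches. It is natural to expect that strongly convex branches give the same iteration bound as in the real-valued case. We show that they do not. A step may exchange the two branches of an objective, so that both endpoints decrease while one branch increases. Such exchanges can be arranged to run a counter.

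The article makes three contributions.

1. We prove exponential lower bounds for every Armijo parameter, on problems whose branches are $C^\infty$ and strongly convex (Theorem 1). The unit step is accepted throughout, so short steps are not the cause. The bounds hold for every conjugate parameter satisfying the safeguard of [1, Lemma 7]. We know of no earlier lower bound for this algorithm that is superpolynomial in $\kappa$.
2. We show that the conjugate parameter of [1] is always zero (Lemma 3). For that choice and Armijo parameter at most $1/2$, we prove upper bounds (Theorem 2). Under the scaling $\mu\le1\le L$, they match the exponential order in $\kappa$ and the base $2$ in the number of objectives (Corollary 1).
3. In the same setting, we remove the exponential factor by adding one test to the line search (Theorem 3).

Forcing a monotone method through exponentially many vertices of a cube is the idea of Klee and Minty [14]. Prescribing the iterates and then fitting a smooth objective to them is a standard technique (see Cartis et al. [15]). What is new here is the use of branch exchanges to do this with well-conditioned strongly convex data, together with the matching upper bounds.

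Section 2 recalls the algorithm. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 gives a small instance, and Section 6 concludes.

## 2. Preliminaries

We write $\mathscr I_n:=\{1,\dots,n\}$, and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$. The orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_k\}$ is $P_k$. For compact intervals $X=[\underline x,\overline x]$ and $Y=[\underline y,\overline y]$, and for $t\in\mathbb R$, we use
$$t\odot X:=[t\underline x\vee t\overline x],\qquad X\ominus_{gH}Y:=[(\underline x-\underline y)\vee(\overline x-\overline y)],$$
$$X\le_{LU}Y\iff \underline x\le\underline y\ \text{ and }\ \overline x\le\overline y .$$

We consider the problem
$$\text{(IVMOP)}\qquad \text{Minimize }(\mathcal H_1(u),\dots,\mathcal H_m(u)),\quad u\in\mathbb R^n,$$
where $\mathcal H_k=[\underline{\mathcal H}_k,\overline{\mathcal H}_k]=[f_k\vee g_k]$.

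**Definition 1.** *The problem belongs to the class $\mathcal S(\mu,L)$, where $0<\mu\le L$, if all its branches $f_k,g_k$ are $\mu$-strongly convex and have $L$-Lipschitz gradients. We put $\kappa:=L/\mu$.*

Such objectives are continuously gH-differentiable and have bounded level sets, as assumed in [1]. Considering the cases $f_k(u)\ne g_k(u)$ and $f_k(u)=g_k(u)$ separately gives
$$D_{gH}\mathcal H_k(u,w):=\lim_{t\downarrow0}\tfrac1t\odot\big(\mathcal H_k(u+tw)\ominus_{gH}\mathcal H_k(u)\big)=[\langle\nabla f_k(u),w\rangle\vee\langle\nabla g_k(u),w\rangle].$$
We call $\langle\nabla h(u),w\rangle$ the *slope* of a branch $h$ along $w$.

**Remark 1.** The lower endpoint $\min\{f_k,g_k\}$ need not be convex, so Definition 1 does not imply convexity with respect to $\le_{LU}$. The first objective of [1, Example 1] already has a nonconvex lower endpoint. Our lower bounds make no claim about LU-convex objectives.

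Let $\widetilde\Phi(u,w)$ be the largest slope of all $2m$ branches. The subproblem of [1] is equivalent to
$$\alpha(u):=\min_{w\in\mathbb R^n}\Big\{\widetilde\Phi(u,w)+\tfrac12\|w\|^2\Big\},$$
and its minimizer is denoted by $d(u)$. A point $u$ is critical exactly when $\alpha(u)=0$. Let $C(u)$ be the convex hull of the gradients of all branches at $u$. The following description is standard (see [2]).

**Lemma 1.** *We have $z=d(u)$ if and only if $-z\in C(u)$ and $\widetilde\Phi(u,z)\le-\|z\|^2$. Moreover, for all $w\in\mathbb R^n$,*
$$\widetilde\Phi(u,d(u))=-\|d(u)\|^2=2\alpha(u),\qquad \widetilde\Phi(u,w)\ge-\|d(u)\|\,\|w\|.$$

**Proof.** The two conditions say that $-z$ is the projection of $0$ onto $C(u)$. For this $z$, we have $\widetilde\Phi(u,w)\ge-\langle z,w\rangle$, with equality at $w=z$. Hence
$$\widetilde\Phi(u,w)+\tfrac12\|w\|^2\ge\tfrac12\|w-z\|^2-\tfrac12\|z\|^2,$$
again with equality at $w=z$. All assertions follow. □

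For $\gamma\in(0,1)$, the Armijo-like rule of [1] is
$$\mathcal H_k(u+tw)\ominus_{gH}\mathcal H_k(u)\le_{LU}(\gamma t)\odot D_{gH}\mathcal H_k(u,w)\quad\text{for all }k\in\mathscr I_m.\tag{1}$$
The *increment* of a function is its value at $u+tw$ minus its value at $u$. The next lemma is immediate from the definitions of minimum and maximum.

**Lemma 2.** *Let the branches of an objective have slopes $\varsigma_-\le\varsigma_+$.*

*(i) The objective satisfies (1) if and only if one endpoint increment is at most $\gamma t\varsigma_-$ and the other is at most $\gamma t\varsigma_+$.*

*(ii) Every common upper bound for the two branch increments also bounds the two endpoint increments.*

*(iii) The endpoint increments and the branch increments have the same sum.*

We state the algorithm of [1] with a general conjugate parameter. We require only the safeguard of [1, Lemma 7]:
$$\beta_s\odot D_{gH}\mathcal H_k(u^{(s)},w^{(s-1)})\le_{LU}[0,0]\quad\text{for all }k\in\mathscr I_m.\tag{2}$$

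**Algorithm 1** (HS-type conjugate direction algorithm for IVMOP)

1. Choose $\gamma\in(0,1)$, $u^{(0)}\in\mathbb R^n$ and $\epsilon>0$. Put $s=0$.
2. Compute $d_s:=d(u^{(s)})$. If $|\alpha(u^{(s)})|<\epsilon$, stop.
3. If $s=0$, put $w^{(0)}=d_0$. Otherwise put $w^{(s)}=d_s+\beta_sw^{(s-1)}$, where $\beta_s$ satisfies (2).
4. Let $\eta_s$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ that satisfies (1) at $(u^{(s)},w^{(s)})$.
5. Put $u^{(s+1)}=u^{(s)}+\eta_sw^{(s)}$, increase $s$ by one and return to Step 2.

An *iteration* is an execution of Step 5. The parameter chosen in [1, Equation (9)] is
$$\beta_s=\frac{-\widetilde\Phi(u^{(s)},d_s)+\widetilde\Phi(u^{(s-1)},d_{s-1})}{\widetilde\Phi(u^{(s)},w^{(s-1)})-\widetilde\Phi(u^{(s-1)},w^{(s-1)})},\tag{3}$$
except that $\beta_s=0$ if the quotient is negative or undefined, or if its numerator is positive. We call Algorithm 1 with this choice the *original algorithm*.

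**Lemma 3.** *In the original algorithm, $\beta_s=0$ for every $s\ge1$.*

**Proof.** Assume inductively that $w^{(s-1)}=d_{s-1}$. By Lemma 1, the numerator of (3) equals $\|d_s\|^2-\|d_{s-1}\|^2$. If it is positive, then $\beta_s=0$. Otherwise, the denominator is at least $\|d_{s-1}\|(\|d_{s-1}\|-\|d_s\|)\ge0$. The quotient is then nonpositive or undefined, so again $\beta_s=0$. □

The HS parameter of [11] has $\widetilde\Phi(u^{(s-1)},d_s)$ as the second term of the numerator, so one might hope to improve the algorithm by changing (3). For this reason, we prove the lower bounds for every parameter satisfying (2).

## 3. Lower Bounds for the HS-Type Method

In this section, we define a long path through the vertices of a box and construct objectives that force Algorithm 1 to follow it.

Fix $\gamma\in(0,1)$, a number $\mu\in(0,1]$ with $\mu<2(1-\gamma)$, and integers $n\ge1$ and $b\ge2$. Put
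$$\delta:=\tfrac12\big(1-\gamma-\tfrac\mu2\big)\in(0,\tfrac12),\qquad R:=\delta^{-2}>4,\qquad Q:=4R,\qquad \ell_i:=Q^{i/2}\quad(i\in\mathbb Z).\tag{4}$$
We shall repeatedly use
$$\sum_{i<k}\ell_i^2=\frac{\ell_k^2}{4R-1}\le\frac{\ell_k^2}{15}.\tag{5}$$
For $k\in\mathscr I_n$, define
$$J_k:=\{i\in\mathscr I_n:k-b\le i<k\},\qquad v^k:=\sum_{i\in J_k}\ell_ie_i,\qquad z^k:=\ell_ke_k-v^k,\qquad \zeta_k:=\|z^k\|^2.$$
Then $\ell_k^2\le\zeta_k\le2\ell_k^2$.

A *vertex* is a point of $\prod_{i=1}^n\{0,\ell_i\}$. For distinct vertices, we write $y\prec y'$ if $y_i<y_i'$ at the largest index $i$ where they differ. The step $z^k$ acts as a carry: it clears the coordinates in $J_k$ and sets coordinate $k$.

Define words over the alphabet $\mathscr I_n$ by concatenation:
$$W_1:=1,\qquad W_k:=W_{k-1}W_{k-2}\cdots W_{\max\{1,k-b\}}\,k .$$
Let $A_k$ be the length of $W_k$. Write $W_n=k_0k_1\cdots k_{A_n-1}$, and put
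$$y^{(0)}:=0,\qquad y^{(s+1)}:=y^{(s)}+z^{k_s}.$$
Finally, let $\rho_b\in(1,2)$ solve $\sum_{i=1}^b\rho^{-i}=1$. Then $\rho_2=(1+\sqrt5)/2$, and $\rho_b\to2$ as $b\to\infty$.

**Lemma 4.** *The following statements hold.*

*(i) Every $y^{(s)}$ is a vertex, and $P_{k_s}y^{(s)}=v^{k_s}$ for $s<A_n$.*

*(ii) If $s<A_n$, $j>k_s$ and $y^{(s)}_j=0$, then $P_jy^{(s)}\prec P_jy^{(s+1)}\preceq v^j$.*

*(iii) $A_n\ge\rho_b^{\,n-1}$.*

**Proof.** We claim that reading $W_k$ from a vertex $y$ with $P_ky=0$ visits only vertices, reaches $y+v^k$ before the last letter, and ends at $y+\ell_ke_k$. By induction, the factors $W_{k-1},W_{k-2},\dots$ set the coordinates $k-1,k-2,\dots$ in turn, and each factor $W_i$ starts with its first $i$ coordinates zero. The last letter adds $z^k$, which proves the claim. Every letter of $W_n$ is the last letter of a copy of some $W_k$ in this recursion, so (i) follows.

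For (ii), take the smallest copy $W_i$ with $i\ge j$ that contains the letter in position $s$. Suppose that $i>j$. By minimality, the letter lies in a factor $W_{i'}$ of $W_i$ with $i'<j$. The factor $W_j$ of $W_i$ has then already been read, so $y_j^{(s)}=\ell_j$, a contradiction. Thus $i=j$. Each letter of this copy before the last one increases $P_jy$ in the order $\prec$, and these letters lead to $v^j$. This proves (ii).

Finally, $A_k=1+\sum_{i\in J_k}A_i$. Hence $A_k=2^{k-1}$ for $k\le b+1$, and (iii) follows by induction. □

We next define a quadratic on which all branches will be built. The vectors $z^1,\dots,z^n$ form a basis, so there is a unique $p\in\mathbb R^n$ with
$$\langle p,z^k\rangle=\ell_k^2+(1-\mu)\|v^k\|^2\qquad(k\in\mathscr I_n).\tag{6}$$
Equivalently, $p_k\ell_k=\ell_k^2+\sum_{i\in J_k}\big(p_i\ell_i+(1-\mu)\ell_i^2\big)$. Induction and (5) give $\ell_k\le p_k\le2\ell_k$. Put
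$$c(u):=\tfrac\mu2\|u\|^2-\langle p,u\rangle,\qquad q^k:=P_kp-\mu v^k-z^k .$$
If $P_ky=v^k$, then (6) and $\langle v^k,z^k\rangle=-\|v^k\|^2$ yield
$$\langle\nabla c(y),z^k\rangle=-\zeta_k,\qquad c(y+z^k)-c(y)=-(1-\tfrac\mu2)\zeta_k\le-\gamma\zeta_k.\tag{7}$$
The vector $q^k$ is supported on the first $k$ coordinates. Its entries are $q^k_k=p_k-\ell_k$ and $q^k_i=p_i+(1-\mu)v^k_i$ for $i<k$. Consequently,
$$\langle q^k,z^k\rangle=0,\qquad 0\le q^k_k\le\ell_k,\qquad \ell_i\le q^k_i\le3\ell_i\quad(i<k).\tag{8}$$

Let $Z_1,\dots,Z_n$ be the linear functionals dual to the basis $z^1,\dots,z^n$. Define
$$X_j(u):=u_j/\ell_j,\qquad Y_j:=\sum_{k:\,j\in J_k}Z_k.$$
Evaluating on this basis shows that $X_j=Z_j-Y_j$.

Fix a $C^\infty$ function $\theta:\mathbb R\to\mathbb R$ with $0\le\theta''\le1$ and $\theta(t)=\max\{t,0\}$ for $|t|\ge1$. One is obtained by integrating twice a smooth even probability density that is supported in $[-1,1]$ and bounded by $1$.

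Call $(j,a,M)$ *admissible* if $j\in\mathscr I_n$, $a\ge1$ and $M\ge4a$. For such a triple, put $T:=M\ell_j^2$ and $\tau:=\delta a\ell_{j-b}^2$. Define $\mathcal H_{j,a,M}:=[f\vee g]$ by
$$\begin{aligned}
B&:=c-RT\,Y_j-(a-1)\ell_{j-b}^2\sum_{i\in J_j}Z_i,\\
S(u)&:=\tau+\tfrac M2\langle q^j,u-v^j\rangle-TX_j(u),\\
f&:=B+TX_j+\tau\,\theta(S/\tau),\\
g&:=B+T-\delta^{-1}TX_j .
\end{aligned}\tag{9}$$

The term $TX_j$ in $f$ prevents motion in coordinate $j$ until the carry $z^j$ is due. At that point $S$ becomes positive and cancels this term. During the carry, $f$ increases and changes places with $g$. The term containing $Y_j$ provides the decrease needed when coordinate $j$ is later cleared. Values $a>1$ serve only to reduce the condition number.

**Lemma 5.** *Let $(j,a,M)$ be admissible. Then $f$ and $g$ are $C^\infty$ and $\mu$-strongly convex, and their gradients are Lipschitz with constant $Q^{b+1}M^2/a$. Moreover, the following hold at a vertex $y$.*

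*(a) If $P_jy=v^j$, then $f(y)=B(y)+\tau$ and $\nabla f(y)=\nabla B(y)+\frac M2q^j$.*

*(b) If $y_j=\ell_j$ or $P_jy\prec v^j$, then $f$ has the same value and gradient at $y$ as $B+TX_j$.*

*In both cases, $\nabla^2f(y)=\nabla^2g(y)=\mu I$.*

**Proof.** We have $\nabla^2g=\mu I$ and
$$\nabla^2f=\mu I+\tau^{-1}\theta''(S/\tau)\nabla S\,\nabla S^{\top}.$$
By (5) and (8), $\|q^j\|\le2\ell_j$, so $\|\nabla S\|\le2M\ell_j$. Since $4/\delta\le Q/2$, the eigenvalues of $\nabla^2f$ lie between $\mu$ and
$$\mu+\frac{4Q^bM^2}{\delta a}\le\frac{Q^{b+1}M^2}{a}.$$

In case (a), $X_j(y)=0$ and $S(y)=\tau$. The assertions follow from $\theta(1)=\theta'(1)=1$ and $\theta''(1)=0$.

In case (b), it suffices to prove that $S(y)\le-\tau$. Note that $2\tau\le\frac M4\ell_{j-b}^2\le\frac T4$. If $y_j=\ell_j$, then (5) and (8) give $\langle q^j,y-v^j\rangle\le\frac32\ell_j^2$. Hence $S(y)\le\tau-\frac T4\le-\tau$.

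If $P_jy\prec v^j$, then the largest index $i$ at which these vertices differ belongs to $J_j$. Therefore
$$\langle q^j,y-v^j\rangle\le-\ell_i^2+\tfrac3{15}\ell_i^2\le-\tfrac12\ell_{j-b}^2,$$
and $S(y)\le\tau-\frac M4\ell_{j-b}^2\le-\tau$. □

The next lemma shows that each of these objectives accepts every step of the path.

**Lemma 6.** *Let $(j,a,M)$ be admissible, let $s<A_n$, and put $k=k_s$, $y=y^{(s)}$ and $y^+=y^{(s+1)}$. Both branches of $\mathcal H_{j,a,M}$ have slope at most $-\zeta_k$ at $y$ along $z^k$, and this objective satisfies (1) with $u=y$, $w=z^k$ and $t=1$. If $j=k$, then $0$ is an interior point of $D_{gH}\mathcal H_{j,a,M}(y^+,z^k)$.*

**Proof.** By Lemma 4(i), $P_ky=v^k$, so (7) applies. There are four cases.

**Case 1: $j>k$.** Here $X_j(z^k)=Y_j(z^k)=0$. By Lemma 4(ii), Lemma 5(b) applies at $y$, and either (a) or (b) applies at $y^+$. Both slopes equal $-\Delta$, where
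$$\Delta:=\begin{cases}\zeta_k+(a-1)\ell_{j-b}^2,&k\in J_j,\\ \zeta_k,&k\notin J_j.\end{cases}$$
The increment of $g$ is $-\Delta+\frac\mu2\zeta_k$. The increment of $f$ is the same, with $\tau$ added if $P_jy^+=v^j$. In that event, $y^+_k=\ell_k$ forces $k\in J_j$, so $\Delta\ge a\ell_{j-b}^2$ and $\tau\le\delta\Delta$. Thus both increments are at most $-(1-\frac\mu2-\delta)\Delta\le-\gamma\Delta$, and Lemma 2 gives (1).

**Case 2: $j=k$.** Lemma 5(a) applies at $y$, and Lemma 5(b) applies at $y^+$. The function $B-c$ is constant along $z^k$. By (8), the slopes of $f$ and $g$ are $-\zeta_k$ and $-\zeta_k-T/\delta$. Moreover,
$$\mathcal H_{j,a,M}(y)=[B(y)+\tau,\ B(y)+T],$$
$$\mathcal H_{j,a,M}(y^+)=[B(y^+)+T-T/\delta,\ B(y^+)+T].$$
By (7), the upper endpoint has increment at most $-\gamma\zeta_k$. The lower endpoint has increment at most
$$-\gamma\zeta_k-(1-\delta)T/\delta\le-\gamma(\zeta_k+T/\delta).$$
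Lemma 2(i) gives (1). Since $T\ge4\ell_k^2>\zeta_k$, the slopes at $y^+$ along $z^k$ are
$$-(1-\mu)\zeta_k+T>0\qquad\text{and}\qquad-(1-\mu)\zeta_k-T/\delta<0.$$

**Case 3: $j\in J_k$.** Here $X_j(z^k)=-1$ and $Y_j(z^k)=1$. Since $y_j=\ell_j$, Lemma 5(b) applies at $y$. The slopes of $f$ and $g$ are therefore
$$-\zeta_k-(R+1)T\qquad\text{and}\qquad-\zeta_k-(1-\delta)RT.$$
Since $P_jy^+=0\preceq v^j$, either (a) or (b) applies at $y^+$. Using $\tau\le T$, we find that both branch increments are at most $-\gamma\zeta_k-(1-\delta)RT$. Now
$$(1-\delta)R\ge(\gamma+\delta)R=\gamma R+\delta^{-1}\ge\gamma(R+1).$$
Both increments are thus at most $\gamma$ times the smaller slope, and Lemma 2 gives (1).

**Case 4: $j<k-b$.** Both $f-c$ and $g-c$ are constant along $z^k$. The assertions follow from (7) and Lemma 2. □

It remains to ensure that the subproblem returns exactly the prescribed steps.

**Lemma 7.** *Let $\mathcal A$ be a finite set of admissible triples. Suppose that, for each $k\in\mathscr I_n$, there are triples $(j,a_j,M_j)\in\mathcal A$, $j=k,\dots,n$, such that*
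$$a_j=1\ \text{ whenever }j\le k+b,\qquad\sum_{j=k}^n\frac1{M_j}\le\frac16.\tag{10}$$
*Consider the IVMOP whose objectives are $[c\vee c]$ and $\mathcal H_{j,a,M}$ for $(j,a,M)\in\mathcal A$. Then $d(y^{(s)})=z^{k_s}$ for every $s<A_n$.*

**Proof.** Put $k=k_s$ and $y=y^{(s)}$. By (7) and Lemma 6, $\widetilde\Phi(y,z^k)\le-\|z^k\|^2$. In view of Lemma 1, we need only prove that $-z^k\in C(y)$.

Choose triples as in (10), and let $f_j$ be the branch $f$ of $\mathcal H_{j,a_j,M_j}$. Put $\varepsilon_j:=(a_j-1)/M_j\in[0,\frac14]$. By Lemmas 4 and 5, the gradients at $y$ satisfy
$$\frac{\nabla f_k-\nabla c}{M_k}=\tfrac12q^k-R\ell_k^2\nabla Y_k$$
and, for $j>k$,
$$\frac{\nabla f_j-\nabla c}{M_j}=\ell_j^2\nabla Z_j-(R+1)\ell_j^2\nabla Y_j-\varepsilon_j\ell_{j-b}^2\sum_{i\in J_j}\nabla Z_i .$$
Let $\xi_k:=2$ and $\xi_{k+1},\dots,\xi_n\in[0,6]$. By (10),
$$G:=\nabla c+\sum_{j=k}^n\frac{\xi_j}{M_j}(\nabla f_j-\nabla c)\in C(y).$$
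We shall choose the $\xi_j$ so that $G+z^k$ is orthogonal to every $z^i$. Put
$$\omega:=-(\nabla c(y)+q^k+z^k)=(I-P_k)(p-\mu y).$$

For $i\le k$, we have $\langle G+z^k,z^i\rangle=0$ for every choice of the $\xi_j$. Indeed, $\langle\omega,z^i\rangle=0$, while $Y_j(z^i)=0$ for $j\ge k$ and $Z_j(z^i)=0$ for $j>k$. Furthermore, $\varepsilon_j\ne0$ implies $j>k+b$, and hence $i\notin J_j$.

For $i>k$, the equation $\langle G+z^k,z^i\rangle=0$ reads
$$\xi_i\ell_i^2=\langle\omega,z^i\rangle+\sum_{j\in J_i,\ j\ge k}R_j\xi_j\ell_j^2+\sum_{j:\ i\in J_j}\varepsilon_j\xi_j\ell_{j-b}^2,\tag{11}$$
where $R_k:=R$ and $R_j:=R+1$ for $j>k$.

We claim that each of the three terms on the right lies in $[0,2\ell_i^2]$. We have $0\le\omega_j\le p_j$ for all $j$, and $\omega_i\ge p_i-\ell_i$. Thus (6) gives
$$0\le\langle p,z^i\rangle-\ell_i^2\le\langle\omega,z^i\rangle\le p_i\ell_i\le2\ell_i^2.$$
The two sums are nonnegative. By (5), they are bounded respectively by
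$$\frac{6(R+1)}{4R-1}\,\ell_i^2\le2\ell_i^2\qquad\text{and}\qquad\frac64\cdot\frac{16}{15}\,\ell_i^2\le2\ell_i^2,$$
where the second estimate uses $j-b\le i$. This proves the claim.

The right-hand sides of (11), divided by $\ell_i^2$, therefore define a continuous self-map of $[0,6]^{n-k}$. By Brouwer's theorem, it has a fixed point. For this choice, $G=-z^k$. □

We can now prove the main result.

**Theorem 1.** *Let $\gamma\in(0,1)$, let $\mu\in(0,1]$ satisfy $\mu<2(1-\gamma)$, and let $Q=Q(\gamma,\mu)$ be given by (4). For $n\ge1$, consider either of the following choices:*

*(i) $m=n+1$, $L=36\,Q^{b+1}n^2$ and $\rho=\rho_b$, where $b\ge2$ is any integer;*

*(ii) $m=2n+1$, $L=1296\,Q^3n$ and $\rho=(1+\sqrt5)/2$.*

*There exist an IVMOP in $\mathcal S(\mu,L)$, with $n$ variables, $m$ objectives and $C^\infty$ branches, and an integer $N\ge\rho^{\,n-1}$ with the following property. Let Algorithm 1 start at $u^{(0)}=0$, with $\epsilon\le|\alpha(0)|=Q/2$ and any conjugate parameters satisfying (2). Then it performs at least $N$ iterations, and*
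$$\eta_s=1,\qquad|\alpha(u^{(s)})|\ge|\alpha(u^{(0)})|\qquad(0\le s<N).$$

**Proof.** We use the problem of Lemma 7. For (i), take
$$\mathcal A=\{(j,1,6n):j\in\mathscr I_n\},$$
which clearly satisfies (10). For (ii), take $b=2$ and
$$\mathcal A=\{(j,1,36),\ (j,3n,12n):j\in\mathscr I_n\}.$$
Given $k$, select the first triple for $k\le j\le k+2$ and the second for $j>k+2$. Then $\sum_j1/M_j\le\frac3{36}+\frac1{12}=\frac16$, so (10) holds. In both cases, Lemma 5 shows that the problem belongs to $\mathcal S(\mu,L)$.

Put $N=A_n$, so that $N\ge\rho^{\,n-1}$ by Lemma 4(iii). Since $k_0=1$, Lemmas 1 and 7 give
$$|\alpha(y^{(s)})|=\tfrac12\zeta_{k_s}\ge\tfrac12\zeta_1=|\alpha(0)|=Q/2\qquad(s<N).$$

We prove by induction that the algorithm follows the path. Suppose that $u^{(s)}=y^{(s)}$ with $s<N$, and that $w^{(s-1)}=z^{k_{s-1}}$ if $s\ge1$. The stopping test fails. If $s\ge1$, Lemma 6 provides an objective whose gH-derivative at $u^{(s)}$ along $w^{(s-1)}$ contains $0$ in its interior. Condition (2) then forces $\beta_s=0$. Hence $w^{(s)}=z^{k_s}$ by Lemma 7. By (7) and Lemma 6, the step $t=1$ is accepted, so $u^{(s+1)}=y^{(s+1)}$. □

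**Remark 2.** Second derivatives do not remove the difficulty. Let $\gamma<1/2$ and $\mu=1$. At every $y^{(s)}$ with $s<N$, Lemma 5(a) or (b) applies to each triple; in Case 4 of Lemma 6 this holds because $P_jy^{(s)}=0$. All branch Hessians at these points are therefore equal to $I$. The Newton direction of [16] for the branches,
$$\arg\min_w\ \max_h\Big\{\langle\nabla h(u),w\rangle+\tfrac12\langle w,\nabla^2h(u)w\rangle\Big\},$$
then coincides with $d(u)$ along the path. Thus Theorem 1 also holds, for these $\gamma$ and $\mu$, when Step 3 uses this direction.

## 4. Upper Bounds for the HS-Type Method

In this section, we consider the original algorithm on a problem in $\mathcal S(\mu,L)$, with $L\ge1$ and $\gamma\le1/2$. By Lemma 3, $w^{(s)}=d_s$. We put
$$\sigma_s:=\gamma\eta_s\|d_s\|^2.$$
By Lemmas 1 and 2(i), every endpoint decreases by at least $\sigma_s$ in iteration $s$. We first bound the step size.

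**Lemma 8.** *Every $t\in(0,1/L]$ satisfies (1) for $w=d(u)$. Consequently,*
$$\eta_s\ge\frac1{2L},\qquad\frac{\|d_s\|^2}{2\mu}\le\frac\kappa\gamma\,\sigma_s.\tag{12}$$

**Proof.** Let the slopes of an objective be $\varsigma_-\le\varsigma_+\le-\|d(u)\|^2$. A branch with slope $\varsigma$ has increment at most
$$t\varsigma+\tfrac L2t^2\|d(u)\|^2\le t\varsigma-\tfrac12t\varsigma_+.$$
By Lemma 2(ii), both endpoint increments are at most $\frac12t\varsigma_+\le\gamma t\varsigma_+$. By Lemma 2(iii), their sum is at most $t\varsigma_-$, so one of them is at most $\frac12t\varsigma_-\le\gamma t\varsigma_-$. This proves (1), and (12) follows from Step 4. □

By Lemma 1 and Carathéodory's theorem, for each $s$ there is a convex combination $F_s=\sum_h\lambda_hh$ of at most $n+1$ branches with $\nabla F_s(u^{(s)})=-d_s$. Strong convexity gives
$$F_s(u^{(s)})-\min F_s\le\frac{\|d_s\|^2}{2\mu}.\tag{13}$$
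If the branches never changed places, (13) would bound the sum of all later $\sigma_r$. The next lemma bounds the effect of the exchanges. Put
$$\nu:=\min\{m,n+1\},\qquad\Gamma:=\Big(1+\frac L{\gamma\nu}\Big)^{2\nu}\le e^{2L/\gamma}.$$

**Lemma 9.** *If at least $N$ iterations are performed and $s<N$, then*
$$\sum_{r=s}^{N-1}\sigma_r\le\Gamma\,\frac{\|d_s\|^2}{2\mu}.$$

**Proof.** For a branch $h$ of $\mathcal H_k$ and $s\le r\le N$, define
$$U_h(r):=\begin{cases}\underline{\mathcal H}_k(u^{(r)}),&\text{if }h(u^{(i)})<\overline{\mathcal H}_k(u^{(i)})\text{ for all }i=s,\dots,r,\\ \overline{\mathcal H}_k(u^{(r)}),&\text{otherwise.}\end{cases}$$
Then $h(u^{(r)})\le U_h(r)$, with equality for $r=s$. Using the weights $\lambda_h$ of $F_s$, put
$$E_r:=\sum_h\lambda_hU_h(r)-\min F_s\ge0.$$

Say that $h$ *switches at $r$* if the first alternative holds at $r$ and the second at $r+1$. Each branch switches at most once, and at most one branch of each objective can switch. Let $x_r$ be $L/\gamma$ times the total weight of the branches that switch at $r$. At most $\nu$ of the numbers $x_r$ are nonzero, and their sum is at most $L/\gamma$. The arithmetic-geometric mean inequality gives
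$$\prod_{r=s}^{N-1}(1+x_r)^2\le\Gamma.\tag{14}$$

Let $0\le t\le\eta_r$. If $h$ does not switch at $r$, then $U_h(r+1)\le U_h(r)-\sigma_r$. Convexity of $h$ then gives
$$h(u^{(r)}+td_r)\le U_h(r)-\gamma t\|d_r\|^2.$$
If $h$ switches at $r$, then $U_h(r)=h(u^{(r)})$ and $U_h(r+1)=h(u^{(r+1)})$. In this case, Lemma 1 and the Lipschitz continuity of $\nabla h$ give
$$h(u^{(r)}+td_r)\le U_h(r)-\gamma t\|d_r\|^2+\tfrac L2t^2\|d_r\|^2.$$
Taking weighted sums and using $\eta_r\le1$, we obtain
$$0\le E_r-\gamma t\big(1-\tfrac12x_rt\big)\|d_r\|^2,\qquad E_{r+1}\le E_r-\sigma_r+\tfrac12x_r\sigma_r.$$
The first inequality, at $t=\eta_r/(1+x_r)$, gives $\sigma_r\le2(1+x_r)E_r$. Substituting this into the last term of the second yields
$$E_{r+1}+\sigma_r\le\big(1+x_r(1+x_r)\big)E_r\le(1+x_r)^2E_r.$$
Thus $E_r+\sum_{i=s}^{r-1}\sigma_i$ grows by a factor of at most $(1+x_r)^2$ in iteration $r$. The assertion follows from (13) and (14). □

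We also use an elementary fact. If positive numbers $t_1,\dots,t_J$ satisfy $\sum_{j\ge i}t_j\le Kt_i$ for all $i$, then each tail sum is at most $1-1/K$ times the preceding one. Hence
$$J\le1+K\log\frac{t_1+\dots+t_J}{t_J}.\tag{15}$$

**Theorem 2.** *Let $\gamma\le1/2$, $L\ge1$ and $0<\epsilon\le|\alpha(u^{(0)})|$. On a problem in $\mathcal S(\mu,L)$ with $n$ variables and $m$ objectives, the original algorithm stops after at most*
$$\min\{2^m,\Gamma\}\left(2+\frac\kappa\gamma\log\frac{\Gamma\kappa\,|\alpha(u^{(0)})|}{\gamma\epsilon}\right)$$
*iterations.*

**Proof.** Suppose that at least $N$ iterations are performed, and let $\Lambda$ denote the logarithm in the statement. By (12) and Lemma 9,
$$\sigma_s\ge\frac{\gamma\epsilon}L\quad(s<N),\qquad\sum_{s<N}\sigma_s\le\frac{\Gamma|\alpha(u^{(0)})|}\mu .$$
The logarithm in (15) is therefore at most $\Lambda$ for every subsequence of $(\sigma_s)_{s<N}$.

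Lemma 9 and (12) allow us to apply (15) to the whole sequence with $K=\Gamma\kappa/\gamma$. This gives $N\le1+\Gamma\kappa\Lambda/\gamma$.

Next, call $\{k:f_k(u)\le g_k(u)\}$ the *pattern* of $u$. Let $s_1<\dots<s_J<N$, with $J\ge2$, index iterates that share a pattern. Each branch equals the same endpoint at all of these iterates. For $i<J$, (13) and (12) therefore give
$$\sum_{j=i}^{J-1}\sigma_{s_j}\le F_{s_i}(u^{(s_i)})-F_{s_i}(u^{(s_J)})\le\frac\kappa\gamma\,\sigma_{s_i}.$$
By (15), $J\le2+\kappa\Lambda/\gamma$. There are at most $2^m$ patterns, which completes the proof. □

In particular, the bound is polynomial if any one of $n$, $m$ and $L$ is held fixed.

To compare the two theorems, let $\mathcal N(n,m,\kappa)$ be the largest number of iterations of the original algorithm with $\epsilon=|\alpha(u^{(0)})|/2>0$. The maximum is taken over starting points and over problems in $\mathcal S(\mu,L)$ with at most $n$ variables, at most $m$ objectives, $\mu\le1\le L$ and $L/\mu\le\kappa$. The condition $\mu\le1\le L$ places the first trial step between $1/L$ and $1/\mu$.

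**Corollary 1.** *For fixed $\gamma\in(0,1/2]$,*
$$\sup_{n,m}\mathcal N(n,m,\kappa)=e^{\Theta(\kappa)}\quad(\kappa\to\infty),\qquad\lim_{m\to\infty}\mathcal N(m,m,m^3)^{1/m}=2.$$

**Proof.** Since $L\le\kappa$, we have $\log\Gamma\le2\kappa/\gamma$. Theorem 2 gives both upper estimates.

For the lower estimates, take $\mu=1/2$. Theorem 1(ii), with $n=\lfloor\kappa/(2592\,Q^3)\rfloor$, gives the first one. For fixed $b$ and $n=m-1$, the problem in Theorem 1(i) has $L/\mu\le m^3$ when $m$ is large. Hence $\liminf_m\mathcal N(m,m,m^3)^{1/m}\ge\rho_b$. Letting $b\to\infty$ completes the proof. □

Finally, the exponential factor disappears if no branch is allowed to increase. The following one-sided curvature test ensures this using only gH-derivatives. The proof is then the usual argument for real-valued objectives.

**Theorem 3.** *Under the assumptions of Theorem 2, modify Step 4 of the original algorithm by requiring, in addition to (1), that*
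$$\widetilde\Phi(u^{(s)}+tw^{(s)},w^{(s)})\le0.\tag{16}$$
*Then the algorithm stops after at most $1+2\kappa\log\big(2\kappa|\alpha(u^{(0)})|/\epsilon\big)$ iterations.*

**Proof.** Lemma 3 does not depend on the step sizes, so $w^{(s)}=d_s$. Since
$$\widetilde\Phi(u^{(s)}+td_s,d_s)\le(Lt-1)\|d_s\|^2,$$
every $t\le1/L$ passes both tests. Thus $\eta_s\ge1/(2L)$. By (16) and convexity, every branch $h$ is nonincreasing along the accepted segment. Hence
$$h(u^{(s+1)})\le h\big(u^{(s)}+\tfrac1{2L}d_s\big)\le h(u^{(s)})-\tfrac1{4L}\|d_s\|^2.$$
Summing these inequalities and using (13), we obtain $\sum_{r=s}^{N-1}\|d_r\|^2\le2\kappa\|d_s\|^2$ whenever $N$ iterations are performed. Since $\|d_{N-1}\|^2\ge2\epsilon$, the assertion follows from (15). □

## 5. An Illustrative Example

**Example 1.** Take $\gamma=1/4$, $\mu=1/2$, $b=2$ and $n=4$ in Theorem 1(i). Then $\ell_i=8^i$ and $W_4=1213124$. Table 1 lists the exact iterates given by the proof.

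**Table 1.** The first seven iterations of Algorithm 1 in Example 1.

| $s$ | $u^{(s)}$ | $w^{(s)}$ | $\eta_s$ | $\lvert\alpha(u^{(s)})\rvert$ |
|---|---|---|---|---|
| 0 | $(0,0,0,0)$ | $(8,0,0,0)$ | 1 | 32 |
| 1 | $(8,0,0,0)$ | $(-8,64,0,0)$ | 1 | 2080 |
| 2 | $(0,64,0,0)$ | $(8,0,0,0)$ | 1 | 32 |
| 3 | $(8,64,0,0)$ | $(-8,-64,512,0)$ | 1 | 133152 |
| 4 | $(0,0,512,0)$ | $(8,0,0,0)$ | 1 | 32 |
| 5 | $(8,0,512,0)$ | $(-8,64,0,0)$ | 1 | 2080 |
| 6 | $(0,64,512,0)$ | $(0,-64,-512,4096)$ | 1 | 8521728 |

Every endpoint decreases in every iteration, while the criticality measure keeps returning to its initial value. For general $n$, the length $A_n$ of this phase is one less than the $(n+2)$-th Fibonacci number. For $n=100$, it exceeds $9\times10^{20}$, whereas $\kappa<2\times10^{11}$. We have not tried to optimize the constants.

## 6. Conclusions and Future Research Directions

The convergence theorem of [1] cannot be strengthened to a polynomial iteration bound for objectives with crossing strongly convex branches. This holds for every Armijo parameter and every conjugate parameter satisfying (2). For the original algorithm, with $\gamma\le1/2$ and $\mu\le1\le L$, the worst-case number of iterations needed to halve the criticality measure is $e^{\Theta(\kappa)}$. With $m$ objectives and $\kappa\le m^3$, it is $2^{m-o(m)}$. In the same setting, test (16) removes the exponential factor.

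The examples are analyzed in exact arithmetic, and we have not studied their stability under perturbation. The upper bounds are proved only for $\gamma\le1/2$. It remains open whether exponential behavior occurs with quadratic branches, and whether the dependence $\kappa^{O(n)}$ given by Theorem 2 is attained in fixed dimension.
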